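\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}
\def\qeds{\hspace*{\fill}~{\tiny $\square$}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\GL}{\mathrm{GL}_4^+}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Wr}{Wr}

\title{\LARGE \bf Uniform limits of feedback linearizable systems\\ at a controllable single-input equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven feedback linearization assumes that the unknown plant is linearizable. The classical test of this assumption involves high derivatives of the vector fields, while noisy data determine the fields only up to a uniformly small error. We ask how much of the test survives such an error, for a smooth single-input system near an equilibrium with controllable linear approximation. In dimension $n\ge5$ nothing survives. On a fixed neighborhood, every such system is a uniform limit of systems that are exactly linearized, on the whole neighborhood, by a regular feedback and a local diffeomorphism. For $n\ge7$ the local diffeomorphism can be taken one-to-one. Consequently, in these dimensions noisy samples cannot refute linearizability if the dictionary of candidate functions is unrestricted. In dimension three the opposite holds: every uniform limit is itself linearizable near the equilibrium. Dimension four remains open.
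\end{abstract}

\section{Introduction}

Feedback linearization reduces a nonlinear control problem to a linear one, and it is natural to try to learn the reduction from experiments. De Persis, Gadginmath, Pasqualetti and Tesi \cite{DGPT} showed that the coordinates and the feedback can be read from the null space of a data matrix, and that the resulting identity holds on the entire domain. They assume that the plant is linearizable, that a known finite dictionary contains the solution, and that the data are rich and noise-free. For a plant that is really unknown, one would like the data to decide the first assumption, and one would meet the second by enlarging the dictionary. This leads to the following question. If linearizable models fit the plant on a whole region, with errors as small as we please, must the plant be linearizable?

\emph{Related work.} Linearizable systems are characterized by a rank condition and an involutivity condition \cite{Brockett,JR,Isidori}. They are exceptional in the smooth topology \cite{Tchon}, even when dynamic feedback is allowed \cite{Rouchon}. The theory of approximate linearization quantifies the obstruction through Taylor expansions \cite{Krener,KK}, homotopy operators \cite{BH}, or a high-order norm of the involutivity defect \cite{Vrabel}. These results give a small error when the region or the defect is small. Baratchart and Pomet \cite{BP} proved that allowing merely continuous changes of variables hardly enlarges the class of linearizable systems. All of this suggests a positive answer to our question. Learning methods based on dictionaries \cite{DGPT,GKP} or neural networks \cite{Kall} take linearizability as given and seek small residuals in the linearization equations.

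\emph{Contribution.} We consider single-input systems near an equilibrium with controllable linear approximation, which is the basic setting for stabilization. For $n\ge5$ the answer is negative for every non-linearizable plant of this kind: the region is fixed, the involutivity defect is arbitrary, and the error tends to zero (Theorem~\ref{thm:dense}). The approximating models are time-invariant, have the same state and input as the plant, and have no singular points. Their linearizing maps are local diffeomorphisms, and are one-to-one if $n\ge7$. It follows that noisy samples cannot distinguish the plant from the class of linearizable systems (Theorem~\ref{thm:data}). For $n=3$ the answer is positive, without any bound on the derivatives of the models (Theorem~\ref{thm:rigid}). We do not settle the case $n=4$.

The proof borrows three ideas. The first is averaging, in the form used in Gromov's convex integration \cite{Gromov}. The second is that curves with nonzero Wronskian become flexible once they contain enough loops. This is due to Little \cite{Little}, was developed by Saldanha and Shapiro \cite{SS}, and underlies the constructions of Engel structures in \cite{CPPP,CPP}. The third is the holonomic approximation theorem of Eliashberg and Mishachev \cite{EM}. We prove the versions of the first two that we need, and quote the third.

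\emph{Notation and definitions.} All maps are $C^\infty$. We write $\partial_i=\partial/\partial x_i$, and $Xh$ for the derivative of a function $h$ along a vector field $X$. For a linear function $\ell$ we also write $\ell(X)$. The mean of a $1$-periodic function of $\theta$ is $\langle\cdot\rangle$. A \emph{pulse} is a nonnegative $1$-periodic function with mean one. A \emph{cutoff} is a compactly supported function with values in $[0,1]$. The group of real $4\times4$ matrices with positive determinant is $\GL$.

\section{Problem setting}

\subsection{Feedback linearization problem}

We study the system
\begin{equation}\label{sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R .
\end{equation}
Let $(A_c,B_c)$ describe a chain of $n$ integrators. We call \eqref{sys} \emph{linearizable on} an open set $\mathcal D$ if there are $\tau:\mathcal D\to\R^n$ and $\delta,\gamma:\mathcal D\to\R$ such that, for all $x\in\mathcal D$ and $u\in\R$,
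\begin{equation}\label{lin}
\frac{\partial\tau}{\partial x}(f+gu)=A_c\tau+B_c(\delta+\gamma u),\qquad
\det\frac{\partial\tau}{\partial x}\ne0,\qquad \gamma\ne0 .
\end{equation}
This is the equation solved in \cite{DGPT}, with both nonsingularity conditions imposed everywhere. The map $\tau$ is then a linearizing change of coordinates around every point of $\mathcal D$. If it is also one-to-one on $\mathcal D$, we call the system \emph{injectively linearizable}. For a compact set, both terms refer to some neighborhood of the set. We recall the classical local test \cite[Theorem 4.2.3]{Isidori}.

\begin{lem}\label{lem:JR}
System \eqref{sys} is linearizable on some neighborhood of $x^0$ if and only if $g,\mathrm{ad}_fg,\dots,\mathrm{ad}_f^{n-1}g$ are independent at $x^0$ and the first $n-1$ of them span an involutive distribution near $x^0$. \qeds
\end{lem}

\subsection{Objective of the paper and assumptions}

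We call \eqref{sys} \emph{approximable on} $\mathcal D$ if, for every compact $K\subset\mathcal D$ and every $\varepsilon>0$, there is a system $(\hat f,\hat g)$, linearizable on $K$, such that
\begin{equation}\label{close}
|f(x)-\hat f(x)|+|g(x)-\hat g(x)|<\varepsilon\quad\text{for all }x\in K .
\end{equation}
The set $K$ does not shrink with $\varepsilon$. Approximability is preserved by changes of coordinates, by regular feedback, and by limits that are uniform on compact sets. Our objective is to determine which systems are approximable under the following assumption.

\begin{assumption}\label{ass}
$f(x^0)=0$ and the pair $\big(\frac{\partial f}{\partial x}(x^0),g(x^0)\big)$ is controllable. \qedp
\end{assumption}

This is the rank condition of Lemma~\ref{lem:JR} at an equilibrium. No involutivity is assumed.

\section{Main results}

\subsection{Model-based results}

\begin{theorem}\label{thm:dense}{\bf\emph{(Density in dimension at least five)}}
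Let $n\ge5$ and let Assumption~\ref{ass} hold. There is a closed ball $K$ centered at $x^0$ such that, for every $\varepsilon>0$, some system $(\hat f,\hat g)$ linearizable on $K$ satisfies \eqref{close}, $\hat f(x^0)=0$ and $\tau(x^0)=0$. If $n\ge7$, this system can be taken injectively linearizable on $K$. \qeds
\end{theorem}

The theorem follows from a statement that holds on arbitrarily large sets. It is proved in Section~\ref{app:main}.

\begin{proposition}\label{prop:global}
Let $n\ge5$ and
\[
f_0=\sum_{i=1}^{n-3}x_{i+1}\partial_i+\psi(x_1,\dots,x_{n-1})\,\partial_{n-2}+x_n\partial_{n-1},\qquad \partial_{n-1}\psi>0 .
\]
Let $R=\sum_{i\le n-2}R_i(x)\partial_i$ vanish on $\{x_n=0\}$. Then $(f_0+R,\partial_n)$ is approximable on $\R^n$. If $n\ge7$, the approximating systems can be taken injectively linearizable. \qeds
\end{proposition}

\emph{Proof of Theorem~\ref{thm:dense}.} Rectify $g$, and put the linear part of the remaining $n-1$ equations in controller form. This gives first integrals $y_1,\dots,y_{n-1}$ of $g$, vanishing at $x^0$, with $\dot y_i=y_{i+1}$ up to quadratic terms for $i\le n-2$. Take $x_{n-1}=y_{n-1}$, and use $x_n=\dot y_{n-1}$ as the last coordinate. A regular feedback gives $\dot x_n=u$. Write $\dot y=F(y,x_n)$ and $F_0=F(\cdot,0)$, and put $x_j=F_0^{j-1}y_1$ for $j\le n-2$ and $\psi=F_0x_{n-2}$. At $x^0$ we have $dx_j=dy_j$ and $d\psi=dx_{n-1}$. So the $x_j$ are local coordinates in which the system has the form of Proposition~\ref{prop:global}. We extend it to $\R^n$ by cutting off $R$ and $\psi-x_{n-1}$ in a small ball, and apply the proposition.

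It remains to fix the equilibrium. The map $(x,u)\mapsto f+gu$ is a submersion at $(x^0,0)$. By Brouwer's theorem, $\hat f+\hat gu$ has a zero that tends to $(x^0,0)$ as $\varepsilon\to0$. A small translation of $x$ and $u$ moves it there. Then \eqref{lin} gives $\tau_j(x^0)=0$ for $j\ge2$, and we subtract a constant from $\tau_1$. \qedp

\medskip
Some restriction on the dimension is necessary.

\begin{theorem}\label{thm:rigid}{\bf\emph{(Rigidity in dimension three)}}
Let $n=3$ and let Assumption~\ref{ass} hold. System \eqref{sys} is approximable on some neighborhood of $x^0$ if and only if it is linearizable on some neighborhood of $x^0$. \qeds
\end{theorem}

\emph{Proof.} See Section~\ref{app:rigid}. \qedp

\begin{example}{\bf\emph{(A quadratic obstruction)}}
Consider
\[
\dot x_1=x_2+x_n^2,\qquad \dot x_i=x_{i+1}\ \ (1<i<n),\qquad \dot x_n=u .
\]
Here $[g,\mathrm{ad}_fg]=-2\partial_1$, so the test of Lemma~\ref{lem:JR} fails at the origin for every $n\ge3$. For $n=3$, the system is at a positive distance from the linearizable systems on every ball centered at the origin. For $n\ge5$, the distance is zero on every ball, however large. \qedp
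\end{example}

\subsection{Data-based consequences}

Let $K$ be the ball of Theorem~\ref{thm:dense}, fix $\bar u>0$, and consider datasets $\mathbb D=\{(x^i,u^i,\dot x^i)\}_{i=1}^{L}$ with
\begin{equation}\label{data}
\dot x^i=f(x^i)+g(x^i)u^i+d^i,\qquad x^i\in K,\quad |u^i|\le\bar u .
\end{equation}

\begin{theorem}\label{thm:data}{\bf\emph{(Noisy data do not refute linearizability)}}
Let $n\ge5$ and let Assumption~\ref{ass} hold.

(i) Let $0\le d'<\bar d$. There is a model, linearizable on $K$ with polynomial $\tau,\delta,\gamma$, that reproduces with error at most $\bar d$ every sample of every dataset \eqref{data} with $|d^i|\le d'$.

(ii) Let the $d^i$ be independent with law $\mathcal N(0,s^2I)$, $s>0$. Consider any test that uses $L$ samples, possibly chosen adaptively. If it rejects each system linearizable on $K$ with probability at most $\alpha$, then it rejects \eqref{sys} with probability at most $\alpha$.

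For $n\ge7$, both statements hold with ``injectively linearizable''. \qeds
\end{theorem}

\emph{Proof.} (i) Apply Theorem~\ref{thm:dense} with $\varepsilon(1+\bar u)<\bar d-d'$. Approximate $\tau,\delta,\gamma$ by polynomials in $C^1(K)$, and define a new model by solving \eqref{lin} for the vector fields. Nonsingularity, injectivity and \eqref{close} persist.

(ii) By the chain rule, the Kullback--Leibler divergence between the laws of $\mathbb D$ under $(f,g)$ and under $(\hat f,\hat g)$ is at most $L\varepsilon^2(1+\bar u)^2/(2s^2)$. Apply Pinsker's inequality and let $\varepsilon\to0$. \qedp

\begin{remark}{\bf\emph{(Role of the dictionary)}}
Overfitting is identified in \cite[Remark 2]{DGPT} as the main difficulty with noisy data. The model in (i) is chosen before the data, so no validation set detects it. With a large enough monomial dictionary, an arbitrarily small correction of the measured derivatives gives the data matrix of \cite{DGPT} a null vector whose $\partial\tau/\partial x$ and $\gamma$ are nonsingular on all of $K$. We give no bound on the degree or on the conditioning of $\tau$. Nor do we claim that a controller designed for the model works on the plant. \qedp
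\end{remark}

\section{Discussion}

\subsection{A three-dimensional immersion problem}\label{sec:boxes}

Averaging requires a phase that advances along the trajectories. Near a controllable equilibrium no function advances along all of them. We therefore use different phases in different places, until all the non-linearizable behavior is confined to small disjoint boxes in the first three coordinates.

Put $b=(x_1,x_2,x_3)$ and $V_0=x_2\partial_1+x_3\partial_2$. A \emph{clock} on a subset of $\R^3$ is a linear function $\ell(x_1,x_2)$ with $\ell(V_0)>0$ on that subset. Complete it to coordinates $(\ell,p,x_3)$, with $p$ linear in $(x_1,x_2)$. A \emph{box} is a set
\[
\cB=\{\ell\in J,\ (p,x_3)\in\Delta\}
\]
on which $\ell$ is a clock, where $J$ is a compact interval and $\Delta$ is a closed rectangle with sides parallel to the axes. Let $V$ be a vector field on $\cB$ with $\ell(V)=\ell(V_0)$. The box is \emph{thin} for $V$ if two conditions hold. First, $V-V_0$ is supported in $\operatorname{int}J\times\Delta'$ for a rectangle $\Delta'\subset\operatorname{int}\Delta$. Second, along any orbit of $V$ or $V_0$ in $\cB$, the point $(p,x_3)$ moves by less than $\frac1{10}\operatorname{dist}(\Delta',\partial\Delta)$.

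\begin{proposition}\label{prop:imm}
Let $\cB$ be thin for $V$, and let $\varepsilon>0$. There are functions $w$ and $h$ on $\cB$, with $|w|<\varepsilon$, and with $w=0$ and $h=x_1$ near $\partial\cB$, such that for $\tilde V=V+w\partial_3$ the map
\[
\iota=(h,\tilde Vh,\tilde V^2h,\tilde V^3h):\cB\to\R^4
\]
is an immersion. \qeds
\end{proposition}

\emph{Proof.} See Section~\ref{app:imm}. \qedp

\subsection{The role of the dimension}

Proposition~\ref{prop:imm} realizes an essentially arbitrary three-dimensional flow on a hypersurface in the state space of four integrators. The coordinate $x_4$ of the plant is used to thicken this hypersurface, and $x_5$ supplies the input of the four integrators. This accounts for the condition $n\ge5$. For $n\ge7$ there is enough room to remove self-intersections. For $n=3$, a winding number around the curve of equilibria bounds the oscillation of any linearizing output, and this is the source of Theorem~\ref{thm:rigid}.

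\section{Concluding remarks}

At a single-input equilibrium with controllable linear approximation, involutivity survives uniform limits in dimension three and imposes no constraint on them from dimension five on. In the latter case, a prior restriction such as the dictionary of \cite{DGPT} is indispensable if noisy samples are to be used as evidence of linearizability. We have not decided the case $n=4$, or whether $\tau$ can be made one-to-one for $n=5,6$. It would also be useful to know how fast the dictionary must grow as the error tends to zero.

\section{Appendix}

For $n\ge5$, let $\cL$ be the set of vector fields $F$ such that $(F,\partial_n)$ is approximable on $\R^n$, by injectively linearizable systems if $n\ge7$. This set is closed under locally uniform limits and invariant under diffeomorphisms that preserve $\partial_n$.

\begin{lem}\label{lem:avg}
Let $\ell$ be a function independent of $x_n$. Let $W(x,\theta)$ be a vector field, $1$-periodic in $\theta$ and independent of $\theta$ outside a closed set $S$, with $d\ell(W)\ne0$ on $S\times\R$. Put
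\[
F=\frac{\langle W/d\ell(W)\rangle}{\langle1/d\ell(W)\rangle}\ \text{ on }S,\qquad F=W\ \text{ elsewhere}.
\]
If $W_\omega(x)=W(x,\omega\ell(x))$ belongs to $\cL$ for all large $\omega$, then $F\in\cL$. When $d\ell(W)$ does not depend on $\theta$, we have $F=\langle W\rangle$. \qeds
\end{lem}

\emph{Proof.} The map $P(x,\theta)=\int_0^\theta(F-W)/d\ell(W)\,d\theta'$, taken to be zero outside $S$, is smooth and periodic. Let $\Phi(x)=x+\omega^{-1}P(x,\omega\ell(x))$. On any ball, $D\Phi=I+\partial_\theta P\,d\ell+O(1/\omega)$. Hence
\[
D\Phi\,W_\omega=F+O(1/\omega),\qquad D\Phi\,\partial_n=\partial_n+O(1/\omega).
\]
Moreover, $\det(I+\partial_\theta P\,d\ell)$ equals $d\ell(F)/d\ell(W)>0$ on $S$ and $1$ elsewhere.

Two points with the same image are $O(1/\omega)$ apart. After magnification by $\omega$ around such points, a subsequence of the maps $\Phi$ converges in $C^1$ on bounded sets to a map $y\mapsto y+P(\bar x,\bar\theta+d\ell(\bar x)y)$. This map is a diffeomorphism, since it acts increasingly on $d\ell(\bar x)y$ and by a translation on each level set. So for large $\omega$, $\Phi$ embeds the ball, and its image contains any fixed smaller concentric ball. Transporting by $\Phi$ the systems that approximate $(W_\omega,\partial_n)$ proves the claim. \qedp

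\subsection{Proof of Proposition~\ref{prop:global}}\label{app:main}

Since $\cL$ is closed, we may assume that $R$ has compact support in $\{x_n\ne0\}$. Each of Steps 1--5 reduces the claim to a new class of fields. A field is \emph{supported over} a subset of $\R^3$ if it vanishes whenever $b$ is outside that subset.

\emph{Step 1: removing $R$ near $\{x_2=x_3=0\}$.} Choose a constant basis $e_k$ of $\operatorname{span}\{\partial_1,\dots,\partial_{n-2}\}$ whose vectors have second component $1$, and write $R=\sum r_ke_k$. Apply Lemma~\ref{lem:avg} with $\ell=x_{n-1}$ and $W=f_0+\sum q_k(\theta)r_ke_k$, where the pulses $q_k$ have disjoint supports. We may therefore assume that the $r_k$ have disjoint supports.

Let $z_j=f_0^{j-1}x_1$ and $E_j=\{z_2=\dots=z_j=0\}$. Since $E_n\subset\{x_n=0\}$, each $r_k$ vanishes near $E_n$. Suppose that $r_k$ vanishes near $E_{j+1}$, where $3\le j\le n-1$, and put $\ell(x)=z_j(x-x_2e_k)$. Then $d\ell(e_k)=0$, and on $E_j$ we have $\ell=0$ and $d\ell(f_0)=z_{j+1}$. The last function has no zero on $E_j\cap\supp r_k$. Take a cutoff $\chi$ equal to $1$ near this set and supported in $\{d\ell(f_0)\ne0\}$, and a pulse $q$ vanishing near $0$. By Lemma~\ref{lem:avg} we may replace $r_k$ by $(1-\chi+\chi q(\omega\ell))r_k$, which vanishes near $E_j$. By induction, we may assume that $R$ vanishes near $E_3=\{x_2=x_3=0\}$.

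\emph{Step 2: making $R$ tangent to local clocks.} We reduce to fields $f_0+R$ with the following property.
\begin{itemize}
\item[(C)] $R_n=0$, $R$ is supported over a compact set, and each point of this set has a neighborhood with a clock $\ell$ over which $\ell(R)=0$.
\end{itemize}
Let $\chi(b)$ be a cutoff equal to $1$ on the projection of $\supp R$ and vanishing near $\{x_2=x_3=0\}$. Fix $s>0$ with $s|\partial_3\chi|<1$. Choose functions $\mu_\pm(x_3)\ge0$ with disjoint supports in $\{|x_3|\ge s/4\}$ such that $m_\pm(x_3)=\langle\mu_\pm(x_3+s\cos2\pi\theta)\rangle$ is positive everywhere. Choose $\kappa>0$ with $\kappa|x_2|<s/4$ on $\supp R$. Put $v_\pm=\partial_1\pm\kappa\partial_2$ and write $R_1\partial_1+R_2\partial_2=r_+v_++r_-v_-$. The field
\[
W=f_0+\sum_\pm r_\pm\frac{\mu_\pm(x_3+s\cos2\pi\theta)}{m_\pm(x_3)}v_\pm+\sum_{i\ge3}R_i\partial_i
\]
has mean $f_0+R$ and is admissible in Lemma~\ref{lem:avg} with $\ell=x_{n-1}$.

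Let $o=s\chi\cos(2\pi\omega x_{n-1})$, and write $W_\omega+o\,\partial_2$ in the coordinates in which $x_3$ is replaced by $\tilde x_3=x_3+o$. Its first two components become $(x_2,\tilde x_3)+\rho_+v_++\rho_-v_-$, where $\rho_\pm$ is supported in $\{\tilde x_3\in\supp\mu_\pm,\ \kappa|x_2|<s/4\}$. Near the projection of this support, $x_2\mp\kappa x_1$ or its negative is a clock, and it annihilates $v_\pm$. Near any other point of $\supp\chi$ we use $\pm x_1$ or $\pm x_2$. So the new field has property (C).

Suppose that all fields with property (C) lie in $\cL$. The map $\Phi$ of Lemma~\ref{lem:avg} satisfies $D\Phi\,\partial_2=\partial_2+O(1/\omega)$. On any ball, $(f_0+R,\partial_n)$ is therefore within $s+O(1/\omega)$ of an approximable system. Letting $\omega\to\infty$ and then $s\to0$ gives $f_0+R\in\cL$.

\emph{Step 3: disjoint boxes.} Assume (C). Choose finitely many cutoffs $\chi_i(b)$ such that $\prod_i(1-\chi_i)R=0$, and cutoffs $\chi_i'$ equal to $1$ near $\supp\chi_i$. We require each $\chi_i'$ to be supported in a neighborhood as in (C), with clock $\ell_i$. Let $q,\bar q$ be pulses with disjoint supports. Start from the remainder $S=R$, and at the $i$-th stage use Lemma~\ref{lem:avg} to replace $S$ by
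\[
q(\omega\ell_i)\chi_iS+\big(1-\chi_i'+\chi_i'\bar q(\omega\ell_i)\big)(1-\chi_i)S .
\]
The two terms are supported over disjoint compact sets. We keep the first and take the second as the new remainder. At the end, $R$ is a sum of pieces supported over disjoint compact sets, each annihilated by one clock.

Cover each of these sets by small boxes that avoid the boxes of the other sets. Split its piece by a partition of unity, and multiply the parts by pulses supported in disjoint intervals. By Lemma~\ref{lem:avg}, we may assume that $R$ is a finite sum of fields $U$, supported over the interiors of disjoint boxes, each with $\ell(U)=0$ for the clock of its box.

\emph{Step 4: lowering the order.} Call a field \emph{triangular} if it has the form
\[
T=V_0+\sum_{i=3}^{n-1}\psi_i(x_1,\dots,x_{i+1})\partial_i,\qquad \partial_{i+1}\psi_i\ge0 .
\]
The field $f_0$ is triangular. Consider a field $F=T+\sum U$ with the $U$ as in Step 3. Say that $U$ has \emph{order} $j$ if it is a vector field on $\R^j$, that is, it involves only $x_1,\dots,x_j$ and $\partial_1,\dots,\partial_j$. Initially all orders are $n$. We lower the order in one box $\cB$ from $j+1$ to $j\ge3$, changing nothing outside $\cB$. The other boxes are omitted from the formulas.

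The last component of $U$ is zero if $j+1=n$, and otherwise we absorb it into $\psi_{j+1}$. Since $\cL$ is closed, we may assume that $U$ has compact support in $\R^{j+1}$. Write $U=\sum r_ke_k$, where the $e_k$ run through a basis of $\ker\ell\subset\R^j$ and its negative. By adding a large multiple of $x_{j+1}$ times a cutoff on $\R^j$ to all coefficients, we arrange that $\partial_{j+1}r_k\ge0$. The $r_k$ then vanish unless $(x_1,\dots,x_j)$ lies in a compact convex set $Q\subset\operatorname{int}\cB\times\R^{j-3}$.

The levels of $\ell$ in $\R^j$ have dimension at least two. On each of them we can shrink $Q$ by a homothety, rotate $e_k$ to the direction of $\partial_j$, and cut off the generators of these motions. This gives a loop $\Psi_\theta$ of diffeomorphisms of $\R^j$ that preserve $\ell$ and are supported over a compact subset of $\operatorname{int}\cB$, with the following properties. It is the identity on an interval $I_0$ of length $1-\eta$. On further disjoint intervals $I_k$, the vector $D\Psi_\theta e_k$ is a positive multiple of $\partial_j$ on $Q$.

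Let $q_k$ be a pulse supported in the interior of $I_k$. Let $\chi(b)$ be a cutoff in $\operatorname{int}\cB$ equal to $1$ over the support of the loop. Put
\[
W=\lambda\Big(T+(q_0-1)\chi\psi_j\partial_j+\sum_{k\ge1}q_kr_ke_k\Big),\qquad
\lambda=\frac{\ell(V_0)\circ\Psi_\theta}{\ell(V_0)},
\]
with $\lambda=1$ outside $\cB$. The averaged field of Lemma~\ref{lem:avg} is $F/\langle1/\lambda\rangle$. It tends to $F$ as $\eta\to0$, because $\lambda=1$ on $I_0$ and $\lambda^{\pm1}$ is bounded in terms of $\cB$ alone.

Now transport $W_\omega$ by the diffeomorphism that applies $\Psi_{\omega\ell}$ to the first $j$ coordinates. Among the first $j$ components, the terms that depend on $x_{j+1}$ become multiples of $\partial_j$ with coefficients nondecreasing in $x_{j+1}$. The later components keep their triangular form. By the choice of $\lambda$, the derivative of $\ell$ along the new field is again $\ell(V_0)$. So the new field is triangular up to a term of order $j$ annihilated by $\ell$. By induction, we may assume that all orders are $3$.

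\emph{Step 5: thin boxes.} In each box apply Lemma~\ref{lem:avg} to
\[
W=T+(\bar q-1)\chi\sum_{i\ge3}\psi_i\partial_i+qU .
\]
Here $\chi$ is a cutoff in the box, equal to $1$ on a smaller box that contains $\supp U$ in its interior. The pulse $\bar q$ vanishes on an open interval containing $\supp q$, modulo one. For large $\omega$ we obtain a field
\begin{equation}\label{final}
F=V+\sum_{i=3}^{n-1}\psi_i\partial_i ,\qquad \partial_{i+1}\psi_i\ge0,
\end{equation}
where $V$ is a field on $\R^3$ equal to $V_0$ outside finitely many disjoint boxes, and all $\psi_i$ vanish over a neighborhood of these boxes. The boxes are thin, since their width in $\ell$ is $O(1/\omega)$ and $V$ is bounded on them independently of $\omega$.

\emph{Step 6: linearizable approximation of \eqref{final}.} Fix a cube in $\R^n$ and a small $\mu>0$. Outside the boxes put
\[
\hat f=V_0+\sum_{i=3}^{n-1}(\psi_i+\mu x_{i+1})\partial_i,\qquad \tau_1=x_1 .
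\]
In a box $\cB$ take $\tilde V,h,\iota$ from Proposition~\ref{prop:imm}. Let $\mathcal C\subset\operatorname{int}\cB$ be a box whose interior contains the supports of $h-x_1$ and $\tilde V-V_0$. Write $\dot z=Az+ve$ for a chain of four integrators, with $e=(0,0,0,1)^\top$.

The vector $e$ is transverse to $\iota$ outside $\operatorname{int}\mathcal C$. Choose a nowhere zero covector $\nu(b)$ with $\nu D\iota=0$, and a vector $N_0(b)$ with $\nu N_0=1$, such that $N_0=e$ outside $\mathcal C$. Since $\ell$ increases along the orbits, the equation $\tilde Vm=\nu(AN_0-\tilde VN_0)$ can be solved on $\mathcal C$ by integration. Cut $m$ off so that it vanishes near $\partial\cB$, and put $N=\exp(m)N_0$ and $\kappa=-\nu(AN-\tilde VN)$. Then $\kappa$ vanishes on $\mathcal C$ and near $\partial\cB$, and
\begin{equation}\label{tangent}
\nu(AN-\tilde VN+\kappa e)=0 .
\end{equation}
Over $\cB$ define
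\[
z=\iota(b)+\mu x_4N(b),\qquad v=\tilde V^4h+\mu\kappa x_4+\mu^2x_5,\qquad \tau_1=z_1 .
\]
The Jacobian of $z$ in $(b,x_4)$ is $Dz=[D\iota+O(\mu),\,N]\operatorname{diag}(1,1,1,\mu)$, which is invertible for small $\mu$. Let the first four components of $\hat f$ be $(Dz)^{-1}(Az+ve)$, let $\hat f_i=\mu x_{i+1}$ for $5\le i<n$, and let $\hat f_n=0$. Near $\partial\cB$ this agrees with the previous definition. We have
\[
Az+ve-Dz\,(\tilde V,0)=\mu x_4(AN-\tilde VN+\kappa e)+\mu^2x_5e .
\]
By \eqref{tangent}, the first term on the right lies in the range of $D\iota$. Hence $\hat f=\tilde V+O(\mu)$ over $\cB$, with all derivatives. So $\hat f$ is as close to $F$ as we wish.

Put $\tau_j=\hat f^{j-1}\tau_1$. Outside the boxes, $(\tau_1,\tau_2,\tau_3)=b$. Over a box, $(\tau_1,\dots,\tau_5)=(z,v)$. In both cases each later $\tau_j$ depends only on $x_1,\dots,x_j$ and has $\partial_j\tau_j>0$. Thus $(\hat f,\partial_n)$ satisfies \eqref{lin}. This proves the proposition except for injectivity.

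\emph{Step 7: injectivity for $n\ge7$.} We modify $h$ before choosing $\nu$, $N$ and $\mu$. Let $M$ bound $|\tau|$, for $\mu\le1$, on the part of the cube outside the boxes. This bound does not depend on $h$. On the boxes put $\mathcal J=(h,\tilde Vh,\dots,\tilde V^{n-1}h)$.

First add $\Omega^{-9/2}\chi\cos(\Omega\ell)$ to $h$, where $\chi$ is a cutoff in $\operatorname{int}\cB$ equal to $1$ near $\mathcal C$. This term tends to zero in $C^4$, so $\iota$ remains an immersion. On $\mathcal C$, the component $\mathcal J_6$ is large where $|\cos\Omega\ell|\ge1/2$, and $\mathcal J_7$ is large elsewhere. Fix $\Omega$ so that $|\mathcal J|>M+1$ on $\mathcal C$.

Next perturb $h$ slightly near the sets $\mathcal C$ so that $\mathcal J(b)\ne\mathcal J(b')$ whenever $b$ lies in one of them and $b'\ne b$ lies in any box. For nearby pairs this holds because $\iota$ is an immersion. For the other pairs, the $n$ components of $\mathcal J(b)$ can be varied independently while $\mathcal J(b')$ stays fixed, since $\tilde V\ne0$. The pairs form a set of dimension $6<n$, so Sard's theorem gives the perturbation.

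On $\cB\setminus\mathcal C$, the map $(\mathcal J_1,\mathcal J_2,\mathcal J_3)$ is the restriction of a diffeomorphism of $\cB$ close to the identity. So $\mathcal J$ is injective on the union of the boxes. Now carry out Step 6. Over the boxes $\tau=\mathcal J(b)+O(\mu)$, which separates points with distant $b$. Points with nearby $b$ are separated by the tubular map $z$ and the monotonicity of the later $\tau_j$. Outside the boxes, $\tau$ is injective by its triangular form. Finally, a point over $\cB$ has $|\tau|>M$ if $b\in\mathcal C$, and has $(\tau_1,\tau_2,\tau_3)\in\cB$ otherwise. So its image differs from the image of every point outside the boxes. \qedp

\subsection{Proof of Proposition~\ref{prop:imm}}\label{app:imm}

A curve in $\R^4$ is \emph{nondegenerate} if its Wronskian $\Wr$ is positive. On compact intervals this condition is open in $C^3$. It is preserved by $\GL$, by positive scalar factors and by increasing reparametrizations. A nondegenerate curve solves a unique monic linear equation of order four, which determines the curve up to $\GL$. We use that $\pi_1(\GL)=\mathbb Z_2$ and $\pi_2(\GL)=0$.

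Let $\mathsf L$ be a monic operator of order three with fundamental system $a=(a_0,a_1,a_2)$. By variation of constants, the solution of $\mathsf L\varphi=r$ with zero initial data has zero final data if and only if
\begin{equation}\label{moment}
\int r\,\frac{a\times a'}{\Wr(a)}=0 .
\end{equation}
Say that $a$ \emph{surrounds} on an interval if $\det(a,a',v)$ takes both signs there for every $v\ne0$. This is an open condition. By the separating hyperplane theorem, it implies that finitely many nonnegative bump functions in the interval have moments that positively span $\R^3$. So any positive $r$ can be increased on that interval so as to satisfy \eqref{moment}. For a smooth family, this can be done smoothly near each parameter value, and then globally by a partition of unity.

Take a circle in the plane, insert two small disjoint circles tangent to it from inside, and smooth the result. This gives a $1$-periodic curve $(c_1,c_2)$ of positive curvature. Every point lies outside one of the small circles, so $(1,c_1,c_2)$ surrounds on a period. By the preceding paragraph there is a periodic $c_3$ such that
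\[
c=(1,c_1,c_2,c_3)
\]
is nondegenerate. We call one period of $c$ a \emph{turn}. The next lemma is a version of the loop-adding technique of \cite{Little,SS}.

\begin{lem}\label{lem:coil}
There is an integer $N_*$ with the following property. Let $C$ be a compact subset of an open set $O\subset\R^2$. Let $G_\xi:[0,1]\to\GL$, $\xi\in O$, be a smooth family of paths starting at $I$, constant for $\xi\notin C$. Then there is a smooth family of nondegenerate curves on $[0,N_*]$ that equal $c$ near $0$, equal $G_\xi(1)c$ near $N_*$, and coincide with $c$ for $\xi$ outside a compact subset of $O$. For $\xi\in C$, the curve contains two arcs that are negatives of each other. \qeds
\end{lem}

\emph{Proof.} Let $\beta$ equal $0$ near $0$ and $1$ near $1$. If $B$ is close to $I$, then $(I+\beta(B-I))c$ is nondegenerate on $[0,1]$ and joins $c$ to $Bc$. Given a path $G$ starting at $I$, use this on the $i$-th of $N$ turns with $B=G(\frac{i-1}N)^{-1}G(\frac iN)$, and multiply by $G(\frac{i-1}N)$. For $N$ large, uniformly on compact families of paths, we obtain a nondegenerate curve $c_N[G]$ that joins $c$ to $G(1)c$. It equals $c$ when $G$ is constant.

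Reparametrize three turns on $[0,1]$, with unit speed near the ends. Interpolate linearly between the equation of one turn and the equation of this curve, and solve with the initial data of $c$. We obtain nondegenerate curves $c^s$, $0\le s\le1$, that join $c$ to $B(s)c$, where $B(0)=B(1)=I$. Their Wronskian matrices show that the loop $B$ is homotopic to twice the loop of Wronskian matrices of $c$. So $B$ is contractible, and there are paths $G_s$ from $I$ to $B(s)^{-1}$, smooth in $s$ and constant for $s=0,1$. Following $c^s$ by $B(s)c_N[G_s]$ deforms $N+1$ turns into $N+3$ turns, with no change near the ends. Put $N_*=N+1$. By repetition, $N_*$ turns can be deformed into arbitrarily many.

Among these turns we next create an arc of $-c$, by inserting longer and longer initial parts of a path from $I$ to $-I$, each followed by its reverse. Let the parameter of the whole deformation be a cutoff in $O$ equal to $1$ near $C$. Finally, replace sufficiently many unused turns at the end by $c_N[G_\xi]$. \qedp

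\medskip
A \emph{coil} is an arc obtained from $c|_{[0,N_*]}$ by a matrix in $\GL$, a positive factor and a reparametrization. By conjugation, Lemma~\ref{lem:coil} applies to smooth families of coils.

We also use the following special case of holonomic approximation over a cube \cite[Theorem 3.1.2]{EM}.

\begin{lem}\label{lem:EM}
Let $\Lambda(\xi)$ be a $k\times2$ matrix function with compact support in the interior of a rectangle, and let $\epsilon>0$. There are a function $\zeta(\xi)$ with $|\zeta|<\epsilon$ and an $\R^k$-valued map $\eta(\xi,z)$, defined near the graph $z=\zeta(\xi)$, such that $|\eta|+|\partial_\xi\eta-\Lambda|+|\partial_z\eta|<\epsilon$. Both vanish for $\xi$ near the boundary of the rectangle. \qeds
\end{lem}

We now prove the proposition. Choose levels $\ell_-<\ell_a<\ell_*<\ell_b<\ell_+$ in $\operatorname{int}J$ such that $V-V_0$ is supported in $\{\ell_b<\ell<\ell_+\}$. We call $[\ell_a,\ell_*]$ and $[\ell_*,\ell_b]$ the two \emph{layers}. We take them so short that the flow of $V_0$ between their levels distorts distances by a factor at most $2$. Orbits are labeled by their position $\xi=(p,x_3)$ on the level $\ell_*$, and we call the $x_3$ direction vertical. Let $\Gamma$ be the boundary of a rectangle midway between $\Delta'$ and $\partial\Delta$. By thinness, orbits with labels near $\Gamma$ cross $\cB$ without meeting $\supp(V-V_0)$, and they enclose this support. The same holds after a small perturbation.

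\emph{Step 1: a model along one orbit.} The variational equation of $V_0+w\partial_3$ is
\[
\mathsf Ly:=y'''-\nabla w\cdot(y,y',y'')=0,
\]
where primes denote time derivatives. Suppose that $w$ vanishes along a given orbit of $V_0$. Then $\nabla w$ can be prescribed along it, subject only to $\nabla w\cdot V_0=0$. So $\mathsf L$ can be any monic operator that annihilates $x_2(t)$.

The function $x_2(t)$ is affine and not identically zero. Hence each layer contains a \emph{model interval} on which $x_2\ne0$. We prescribe $\nabla w$ so that it vanishes near the ends of the layer, and so that on the model interval $\mathsf L$ annihilates the first three components of
\begin{equation}\label{model}
|x_2|\,c\circ\theta ,
\end{equation}
where $\theta$ is increasing and affine in $\ell$, with range $[0,N_*+3]$. By compactness, these choices can be made with uniform bounds for all labels near $\Gamma$. Let $C_0\ge1$ bound the resulting linearized flows of $(p,x_3)$, starting from $\ell_*$, in both layers.

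\emph{Step 2: construction of $w$.} Let $H$ be large and $\rho$ small. Cover the horizontal sides of $\Gamma$ by slightly overlapping open rectangles of width about $\rho$ and height about $H\rho$. Cover the rest of the vertical sides by such rectangles of width $\rho/2$ and height about $H\rho$. Treat opposite sides alike. This gives a cyclic chain $O_1,\dots,O_{2m}$ in which nonconsecutive members are at least $\rho/4$ apart.

Each $O_i$ is within $30C_0\rho$ of a number of others that is bounded independently of $H$. For large $H$ we can therefore choose, one after another, points $\xi_i\in O_i$ at mutual distances at least $30C_0\rho$. Fix such an $H$.

We treat odd $i$ in the forward layer and even $i$, with time reversed, in the backward layer. First, on a short interval of length $\delta$ next to $\ell_*$, let $w$ be a multiple of $x_3-x_3(\xi_i)$ that contracts the height of $O_i$ to less than $\rho/2$. Cut it off outside the $\rho/20$-neighborhood and within the $\rho/10$-neighborhood of $O_i$, both carried along by $V_0$. The horizontal drift relative to $V_0$ is $O(\delta H\rho)$. So for a small $\delta$, independent of $\rho$, all orbits from $O_i$ end within $3\rho$ of the orbit of $\xi_i$.

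On the rest of the layer, let $w$ be linear in the deviation of $(p,x_3)$ from this orbit, with the gradient of Step 1. Cut it off between the radii $4C_0\rho$ and $5C_0\rho$. The tubes in the same layer are disjoint. For small $\rho$, the orbits from $O_i$ stay where the cutoff equals $1$. As $\rho\to0$, we have $w=O(\rho)$, and on the model intervals the operators $\mathsf L$ along these orbits, written in the variable $\ell$, converge uniformly to the model operators. We fix a sufficiently small $\rho$ and put $\tilde V=V+w\partial_3$.

\emph{Step 3: nondegenerate curves near $\Gamma$.} Use the flow coordinates $(t,\xi)$ of $\tilde V$. Let $\Delta^+$ be a rectangle slightly larger than the one bounded by $\Gamma$. Let $\mathcal N\subset\bigcup O_i$ be a closed collar of $\partial\Delta^+$ containing $\Gamma$ in its interior. Wherever $V=V_0$, the triple
\[
a=(\partial_tx_1,\partial_{\xi_1}x_1,\partial_{\xi_2}x_1)
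\]
is a fundamental system of $\mathsf L$. Its Wronskian is the Jacobian determinant of the flow coordinates, which we make positive by ordering $\xi_1,\xi_2$. For any function $\varphi$ we have $\Wr(a,\varphi)=\Wr(a)\,\mathsf L\varphi$.

For all $\xi\in\Delta^+$, set $\varphi=0$ outside $(\ell_-,\ell_+)$, $\varphi=\exp(-1/(\ell-\ell_-))$ just above $\ell_-$, and $\varphi=-\exp(-1/(\ell_+-\ell))$ just below $\ell_+$. On these two \emph{end zones}, taken short enough, $\tilde V=V_0$ and $\varphi'''\ge|\varphi|+|\varphi'|+|\varphi''|>0$.

For $\xi\in\mathcal N$ we extend $\varphi$ by choosing $r=\mathsf L\varphi>0$ between the end zones. Take closed sets $O_i'\subset O_i$ whose interiors cover $\mathcal N$. For $\xi\in O_i'$, on the first $N_*+2$ turns of the model interval, let $r$ be the model operator applied to the last component of \eqref{model}. On the last turn $a$ surrounds, so we can also satisfy \eqref{moment}, smoothly in $\xi$.

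The curve $y=(y_0,\dots,y_3)=(a,\varphi)$ is now nondegenerate on $(\ell_-,\ell_+)$ for $\xi\in\mathcal N$, and on the end zones for all $\xi$. On the first $N_*+2$ turns it is a linear image of a curve $C^3$-close to \eqref{model}. We blend the two curves, using cutoffs in $\theta$ and $\xi$. Then $y$ contains an exact coil in the $i$-th model interval for $\xi$ in an open set $O_i''\subset O_i'$. The sets $O_i''$ cover $\Gamma$, and nothing has changed near $\partial\Delta^+$.

\emph{Step 4: extension inside $\Gamma$.} Fix an interval $I\subset(\ell_-,\ell_a)$ beyond the end zone. Let $\alpha_\xi$ be the coefficients of the equation of $y$ on $I$, in the variable $\ell$. Let $\alpha_\xi^*$ agree with $\alpha_\xi$ near the ends of $I$ and be independent of $\xi$ on a subinterval $I'$. We choose it so that the solutions on $I'$ contain a coil and, separately, a linear image of a full period of $(\cos\theta,\sin\theta,\cos2\theta,\sin2\theta)$.

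Choose cutoffs $\chi_i$ in $O_i''$ whose sum is at most $1$ and equals $1$ near $\Gamma$. For $i=1,\dots,2m$ in turn, add $\chi_i(\xi)(\alpha_\xi^*-\alpha_\xi)$ to the coefficients on $I$, keeping $y$ fixed before $I$. This multiplies the later part of $y$ by a matrix. Performing the addition gradually joins this matrix to the identity by a path, which is constant outside $\supp\chi_i$. Lemma~\ref{lem:coil}, applied to the $i$-th coil with $C=\supp\chi_i$, restores $y$ beyond that coil. The other coils remain coils. After these operations, $y$ is unchanged on the end zones, and for $\xi$ near $\Gamma$ its equation on $I'$ has the coefficients $\alpha^*$.

Keep the coefficients of $y$ near $\Gamma$, and extend them smoothly over the inside of $\Gamma$. Use $\alpha^*$ on $I'$ and the coefficients of $(a,\varphi)$ on the end zones, slightly shortened. Solve the equation starting from $(a,\varphi)$ on the first end zone. On the last end zone we obtain $G(\xi)(a,\varphi)$, where $G$ takes values in $\GL$ and equals the identity near $\Gamma$. Since $\pi_2(\GL)=0$, the map $G$ is homotopic to the constant map relative to a neighborhood of $\Gamma$. Lemma~\ref{lem:coil}, applied to the coil in $I'$, removes $G$.

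We now have nondegenerate curves $y$ for all $\xi\in\Delta^+$, equal to $(a,\varphi)$ on the end zones and near $\partial\Delta^+$.

\emph{Step 5: the integral of $y_0$.} We multiply $y$ by a positive function, equal to $1$ on the end zones and near $\partial\Delta^+$, so that along each orbit
\begin{equation}\label{int}
\int y_0\,dt=\int\partial_tx_1\,dt .
\end{equation}
If $\xi$ lies inside $\Gamma$, then $y_0$ takes both signs, because of the trigonometric arc. If $\xi\in\supp\chi_i$, it takes both signs because of the two opposite arcs of Lemma~\ref{lem:coil}. In these cases the integral can be given any value. For any other $\xi$, the curve $y$ differs from $(a,\varphi)$ only in the interiors of model intervals, where $\partial_tx_1=x_2$ has a fixed sign. There we take a very small factor on the modified part and compensate on the rest of the interval.

A solution for one $\xi$ extends smoothly to nearby labels, by adding a multiple of a bump function supported where $y_0\ne0$. A partition of unity gives the required factor.

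\emph{Step 6: construction of $h$.} By \eqref{int}, there is a function $h_0$ with $\partial_th_0=y_0$ that equals $x_1$ on the end zones and near $\partial\Delta^+$. The difference $(y_1,y_2)-\partial_\xi h_0$ is supported in $J'\times\operatorname{int}\Delta^+$, where $J'$ is a compact interval of levels whose ends lie inside the end zones. Approximate it in $C^4$ by a finite sum $\sum_k\beta_k(\ell)\Lambda_k(\xi)$ of products supported in the same set. Apply Lemma~\ref{lem:EM} to the matrix with rows $\Lambda_k$, and put
\[
\mathcal H(t,\xi,z)=h_0+zy_3+\sum_k\beta_k(\ell)\eta_k(\xi,z),\qquad h(t,\xi)=\mathcal H(t,\xi,\zeta(\xi)).
\]
For small $\epsilon$, the gradient of $\mathcal H$ in $(t,\xi,z)$ is close to $y$, together with three time derivatives. So over $J'$ the Jacobian of $(\mathcal H,\partial_t\mathcal H,\partial_t^2\mathcal H,\partial_t^3\mathcal H)$ is close to the Wronskian matrix of $y$, and is invertible. Its restriction to the hypersurface $z=\zeta(\xi)$ is $\iota$, which is therefore an immersion over $J'$.

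Outside $J'$ we have $h=x_1+\zeta\varphi$, and $\iota=(b,0)+\zeta\,j\varphi$ with $j\varphi=(\varphi,\varphi',\varphi'',\varphi''')$. Hence
\[
D\iota=D(b,0)+O(\epsilon)+j\varphi\,d\zeta .
\]
By Step 3, $j\varphi$ is either zero or uniformly transverse to $\R^3\times\{0\}$. So $D\iota$ is injective, whatever the size of $d\zeta$. Finally, extend $h$ by $x_1$ to the rest of $\cB$. There $V=V_0$, and $\iota=(b,w)$ is an immersion. \qedp

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

Only one implication needs proof. After a change of coordinates and a feedback, the system is $\dot y=F(y,a)$, $\dot a=u$, with $y\in\R^2$ and $x^0=0$. Let $(f^k,g^k)$ be linearizable on a fixed ball, with maps $\tau^k$, and converge uniformly to it. By feedback we may assume $f^k=(F^k,0)$ and $g^k_3=1$. The functions $\tau^k_1,\tau^k_2$ are constant along $g^k$, and $\tau_3^k$ is strictly monotone along it. So $B^k=\partial(\tau_1^k,\tau_2^k)/\partial y$ is invertible on the ball, and
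\begin{equation}\label{wind}
(\tau_2^k,\tau_3^k)^\top=B^kF^k .
\end{equation}

Suppose that the system is not linearizable near $0$. By Lemma~\ref{lem:JR}, $\det(F_a,F_{aa})$ does not vanish identically near $0$. By controllability, $\det(F,F_a)$ has nonzero differential at $0$. So the open set $\mathcal U$ where both determinants are nonzero accumulates at $0$.

\emph{Step 1: along a subsequence, $\tau_2^k$ has no zero on some fixed ball in $\mathcal U$.} Take $x^*\in\mathcal U$ close to $0$. By the implicit function theorem, a small control gives a trajectory with $x(0)=x(1)=x^*$. The linearization along it is controllable on every subinterval, because $g$, $[f,g]$ and $[f+ug,[f,g]]$ are independent. Hence $u\mapsto(x(t),x(1))$ is a submersion for $0<t<1$. By transversality, we may assume that this loop avoids the curve $\{F=0\}$. Let $\omega$ be the winding number of $F$ along the loop.

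If the claim fails, every point of $\mathcal U$ is a limit of zeros of $\tau^k_2$. Choose $2|\omega|+1$ distinct points of the loop in $\mathcal U$, and zeros of $\tau_2^k$ converging to them. Apply Brouwer's theorem to the endpoint map of each segment between these points. For large $k$, the system $(f^k,g^k)$ then has a closed trajectory through the chosen zeros, uniformly close to the loop.

By \eqref{wind}, the vector $(\tau_2^k,\tau_3^k)$ does not vanish along this trajectory and has winding number $\pm\omega$, since $B^k$ is defined on the whole ball. But $\dot\tau_2^k=\tau_3^k$, so the vector crosses the axis $\tau_2^k=0$ only clockwise. Thus $\tau_2^k$ has exactly $2|\omega|$ zeros along the trajectory, a contradiction.

\emph{Step 2: two triangles.} Let $(y_0,a_0)$ be the center of this ball. Choose $a_-<a_0<a_+$ close together, and put $v_j=F(y_0,a_j)$ for $j\in\{-,0,+\}$. By the definition of $\mathcal U$,
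\[
v_0=\lambda_-v_-+\lambda_+v_+,\qquad \lambda_\pm>0,\qquad \lambda_-+\lambda_+\ne1 .
\]
Transport $F^k(\cdot,a_j)$ along $g^k$ to the plane $a=a_0$, and call the result $X_j$. The transport maps converge uniformly to the identity, so the flow of $X_j$ converges to the flow of $F(\cdot,a_j)$.

In the local coordinates $(\tau_1^k,\tau_2^k)$, the three fields $X_j$ have the same nonzero first component $\tau_2^k$ and distinct second components. So they are pairwise transverse. Each has a first integral without critical points on a fixed neighborhood of $y_0$, because $F^k(\cdot,a_j)$ is uniformly close to $v_j$ there. Hence orbits of two different fields meet at most once in this neighborhood. The form $\alpha=d\tau_1^k/\tau_2^k$ satisfies $\alpha(X_j)=1$, and $d\alpha$ has no zero.

Fix a small $\epsilon>0$ and let $k$ be large. Follow $X_0$ from $y_0$ for time $\epsilon$, to a point $y_1$. The forward $X_-$ orbit of $y_0$ meets the backward $X_+$ orbit of $y_1$. Together with the reversed $X_0$ arc, they form a simple closed curve. Exchanging $X_-$ and $X_+$ gives a second one. The two curves are close to Euclidean triangles of opposite orientations. By Stokes' theorem, the integrals of $\alpha$ over them have opposite signs. But $\alpha$ measures time, so both integrals equal $\epsilon(\lambda_-+\lambda_+-1)+O(\epsilon^2)$, up to an error that vanishes as $k\to\infty$. This is a contradiction. \qedp

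\end{document}
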